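# The Price of Model Uncertainty in Steering Markovian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator can steer learning agents to a target policy by paying them non-negative rewards. We ask how much more it must pay when it does not know how the agents learn. We answer this for policy mirror descent with an unknown regularizer and learning rate, in the regime where steps are small and payments dominate the rewards of the game. If the actions are substitutes, as they are under every separable regularizer, uncertainty costs nothing in normal-form games and in Markov decision processes. For general regularizers we determine the worst-case overpayment exactly. If an agent's $m$ actions need cumulative subsidies $v_1\ge\dots\ge v_m=0$ in an unknown order, it equals
$$\sum_{k=1}^{m-1}(v_k-v_{k+1})\,k\,(\mathcal H_{m-1}-\mathcal H_k),$$
where $\mathcal H_k$ is the $k$-th harmonic number. This can be about $m\ln m$ times the entire cost of an informed mediator. A deterministic strategy attains the bound, and no randomized strategy improves on it. We also show that in Markov games with two agents, uncertainty can be costly even for substitutes.

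## 1 Introduction

Huang et al. (2025) study a mediator who guides learning agents to a target policy by adding non-negative rewards to their game. The mediator has a single episode and does not know the agents' update rule. Their theory gives conditions under which the target can be reached, and shows that their strategy is Pareto optimal in accuracy and cost. They compare its cost with that of an informed mediator only in experiments.

There is a reason to expect a difference. A mirror descent agent accumulates every payment, and the mediator cannot take one back. Consider an agent with three actions, where exactly one of the first two needs a cumulative subsidy of $1$. Suppose the two cases look identical until a total of $1$ has been offered on these two actions. By then the mediator has, on average, put $1/2$ on the wrong one. It can cancel that mistake only by adding $1/2$ to both other actions, so it wastes $1/2$. This leads to our question:

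> *How much must a mediator overpay because it does not know the agents' learning dynamics?*

We call the answer the *price of model uncertainty*. Our contributions are as follows.

- **Conceptual Contributions**: In Sec. 3 we define the price. In Sec. 4.1 we compute the informed cost, and show that the overpayment is the cumulative reward that ends up on *all* actions.
- **Theoretical Contributions**: The price is zero for substitutes, with one state (Thm. 4.4) and in MDPs (Thm. 4.5). It can be positive for substitutes in two-agent Markov games (Prop. 4.6). Our main result, Thm. 5.1, gives the exact worst-case price for general regularizers.
- **Algorithmic Contributions**: Our strategies have no separate exploration phase and need not identify the model.
  - For substitutes, a history-independent rule is optimal.
  - In general, a *pivot strategy* is worst-case optimal (Sec. 5.1). A variant needs no prior knowledge of the subsidies (Sec. 5.2).

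### 1.1 Closely Related Works

**Steering Learning Dynamics.** We use the protocol, cost and mirror descent agents of Huang et al. (2025). Zhang et al. (2024) steer no-regret learners with vanishing average payments. Zhang et al. (2025) and Yorulmaz and Başar (2026) treat unknown utilities, and Canyakmaz et al. (2024) combine system identification with control. To our knowledge, no earlier work determines the extra cost of an unknown learning rule.

**Market Makers and Ascending Auctions.** Our cost accounting is the potential argument used for market makers and continuous-time online learning (Abernethy et al., 2013; Kwon and Mertikopoulos, 2017). The rule in Sec. 4.2 adapts ascending auctions for gross substitutes (Kelso and Crawford, 1982; Gul and Stacchetti, 2000; Bei et al., 2015). Sec. 5 determines how far an ascending process must overshoot when substitutability fails.

**Chasing Nested Convex Bodies.** The pivot strategy builds on the Steiner point method of Bubeck et al. (2020) and Sellke (2020). Chen et al. (2026) obtain the optimal order of the competitive ratio in every $\ell_p$ norm, using Laplace perturbations. Loginov et al. (2026) and Martínez-Rubio and Guzmán (2026) apply chasing to first-order optimization. As in Loginov et al., we use deep cuts to force progress. These works measure movement in a norm. Our queries must increase in every coordinate, and one-sided exponential perturbations give the exact value for every subsidy profile.

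Our lower bound generalizes the harmonic adversary for uniform task systems (Borodin et al., 1992). It realizes that adversary with actual learners through local smoothing, in the manner of Guzmán and Nemirovski (2015).

## 2 Preliminary

Let $\Delta$ be the simplex on $m\ge2$ actions, $\mathbf 1$ the all-ones vector, and $\mathcal H_k=\sum_{i=1}^k1/i$. Vector inequalities are coordinatewise. The sorted coordinates of $x$ are $x_{(1)}\ge\dots\ge x_{(m)}$.

**Policy Mirror Descent (PMD).** We begin with one agent, one state and zero game reward. A *model* $f=(\phi,\alpha,\theta_1)$ consists of a regularizer, a learning rate and an initial dual variable. The regularizer $\phi:\Delta\to\mathbb R$ is continuous, $\mu$-strongly convex in $\ell_1$, and differentiable in the relative interior. Given steering rewards $u_t\in[0,U]^m$, the agent follows
$$\pi_t=\arg\max_{p\in\Delta}\{\langle\theta_t,p\rangle-\phi(p)\},\qquad \theta_{t+1}=\theta_t+\alpha\big(u_t-\langle\pi_t,u_t\rangle\mathbf 1\big).$$
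Negative entropy gives natural policy gradient (NPG).

The model is *steep* if $\nabla\phi$ blows up at the relative boundary. Then $\pi_t$ determines $\theta_t$ up to a multiple of $\mathbf 1$, so the agent is Markovian. Our upper bounds do not need steepness, and all our hard instances have it.

**The Choice Map.** Let $y_t=u_1+\dots+u_{t-1}$ be the cumulative reward, and let
$$F(y)=\frac{\phi^*(\theta_1+\alpha y)-\phi^*(\theta_1)}{\alpha},\qquad P=\nabla F .$$
Then $\pi_t=P(y_t)$. The function $F$ is convex and nondecreasing, with $F(0)=0$ and $F(y+c\mathbf 1)=F(y)+c$. For any $L\ge\alpha/\mu$, strong convexity gives
$$\langle P(y)-P(y'),y-y'\rangle\ge\tfrac1L\|P(y)-P(y')\|_1^2,\qquad \|P(y)-P(y')\|_1\le L\|y-y'\|_\infty. \tag{1}$$

## 3 The Problem Formulation of the Price of Uncertainty

Fix a target $q$ in the relative interior of $\Delta$. The true model $f^*$ lies in a finite class $\mathcal F$, whose members share the initial policy $\pi_1$ and the bound $L$. A strategy $\psi$ chooses $u_t$ from the observed history, possibly at random. Its *steering gap* is $\mathbb E\|\pi_{T+1}-q\|_1$, and its *steering cost* is
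$$C_\psi(f)=\mathbb E\sum_{t=1}^T\langle\pi_t,u_t\rangle.$$
Let $\Psi^\varepsilon_U(\mathcal F)$ be the set of strategies, of any finite horizon, with reward cap $U$ and gap at most $\varepsilon$ on every model in $\mathcal F$.

**Definition 3.1 (Informed Cost and Price of Uncertainty).**
$$C^\star(f)=\sup_{\varepsilon,U>0}\ \inf_{\psi\in\Psi^\varepsilon_U(\{f\})}C_\psi(f),\qquad
\mathrm{PoU}(\mathcal F)=\sup_{\varepsilon,U>0}\ \inf_{\psi\in\Psi^\varepsilon_U(\mathcal F)}\ \max_{f\in\mathcal F}\,[C_\psi(f)-C^\star(f)].$$

Both suprema are limits as $\varepsilon,U\to0$. Small steps prevent the mediator from posting a huge reward on an action before the agent can shift towards it. The same definition applies to an $N$-agent Markov game of horizon $H$. There the cost of a round is the agents' total return under the steering reward, and the gap uses the largest $\ell_1$ error over agents, layers and states.

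**Game Rewards.** Suppose the game has known rewards $r\in[0,1]$. Paying $u+1-r$ in that game produces the same policies as paying $u$ in the zero-reward game. Conversely, paying $r+u$ in the zero-reward game simulates $u$ in the original one. Each conversion adds at most $1$ to the cap and $NHT$ to the cost.

Now multiply the learning rates by $\kappa$ and the cap by $1/\kappa$. All costs in the zero-reward game are multiplied by $1/\kappa$, while horizons are unchanged. For a fixed horizon and $\kappa\to0$, the zero-reward problem therefore gives the leading term of the cost in every game. We set $r=0$ from now on.

**Several Agents.** In a normal-form game with $r=0$, an agent's update and cost depend only on its expected payment for each of its own actions. The mediator chooses these vectors freely. The problem thus splits into $N$ copies of the one above.

## 4 Steering without Overpayment

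The proofs for this section are in Appx. A.

### 4.1 The Cost when $f^*$ is Known

The solutions of $P(y)=q$ form a line parallel to $\mathbf 1$. The *subsidy vector* $y^\star$ is the point on this line whose smallest coordinate is $0$.

**Lemma 4.1 (Accounting).** *Consider a run ending at $y=y_{T+1}$, and let $c=\max_a\{y(a)-y^\star(a)\}\ge0$.*

*(a) Its cost is at most $F(y)\le F(y^\star)+c$.*

*(b) For every $\gamma\in(0,1)$ there are $\varepsilon_0,U_0>0$, independent of the run, such that $U\le U_0$ and $\|\pi_{T+1}-q\|_1\le\varepsilon_0$ imply*
$$y\ge y^\star+(c-\gamma)\mathbf 1,\qquad \text{cost}\ge F(y^\star)+(1-\gamma)c-\gamma .$$

A mediator that reaches the target thus ends near $y^\star+c\mathbf 1$ and pays about $F(y^\star)+c$, whatever route it takes.

**Proposition 4.2.** *$C^\star(f)=F(y^\star)\le\langle q,y^\star\rangle$. For NPG, $C^\star(f)=\frac1\alpha\max_a\ln\frac{\pi_1(a)}{q(a)}$.*

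### 4.2 The Cost when $f^*$ is Unknown: Substitutes

We say that a model has *substitutes* if $P_a(y)$ is nonincreasing in $y(b)$ for all $b\ne a$.

**Example 4.3.** Every separable regularizer $\phi(p)=\sum_a\phi_a(p(a))$ with convex summands gives substitutes. This covers the entropic, Euclidean and Tsallis regularizers.

The *ascending rule* pays a small reward on every underplayed action:
$$u_t(a)=\eta\cdot\mathbb I\Big[\pi_t(a)<q(a)-\frac{\varepsilon}{2m}\Big],\qquad \eta=\min\Big\{U,\frac{\varepsilon}{mL}\Big\}.$$

**Theorem 4.4.** *For every model with substitutes and every $T\ge\|y^\star\|_1/\eta$, the ascending rule has gap at most $\varepsilon$ and cost at most $C^\star(f)$. Hence $\mathrm{PoU}(\mathcal F)=0$ for every class of such models.*

### 4.3 Sequential Decisions

In a Markov game, each agent runs PMD at every layer $h$ and state $s$, with its $Q$-values in place of $u_t$. For one agent, let $F_{h,s}$ and $y^\star_{h,s}$ be the local potential and subsidy vector. With transition kernels $\mathbb P_h$, define $C_{H+1}=0$ and
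$$C_h(s)=F_{h,s}(y^\star_{h,s})+\max_a\big\{\mathbb P_hC_{h+1}(s,a)-y^\star_{h,s}(a)\big\}. \tag{2}$$

**Theorem 4.5.** *In an MDP with initial state $s_1$, $C^\star(f)=C_1(s_1)$. If all local choice maps of all models have substitutes, then $\mathrm{PoU}(\mathcal F)=0$.*

With two agents, the mediator can steer one of them away from a state and so reduce the cost of paying the other there. How far to go depends on an amount that is revealed only later, as in ski rental.

**Proposition 4.6.** *There is a Markov game with $N=H=m=2$, and a class of two steep models with separable regularizers, for which $\mathrm{PoU}(\mathcal F)\ge1/5$.*

## 5 The Exact Price for General Regularizers

We return to one state and allow arbitrary regularizers. Upper bounds are proved in Appx. B and lower bounds in Appx. C.

### 5.1 Known Subsidy Profile: The Pivot Strategy

For a *profile* $v_1\ge\dots\ge v_m=0$, define
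$$\begin{aligned}\Lambda(v)&=\sum_{k=1}^{m-1}(v_k-v_{k+1})\,k\,(\mathcal H_{m-1}-\mathcal H_k)\\
&=\sum_{i=1}^{m-1}v_i\,(\mathcal H_{m-1}-\mathcal H_{i-1}-1)\;=\;\sum_{j=1}^{m-1}\Big(\frac{v_1+\dots+v_j}{j}-v_j\Big).\end{aligned} \tag{3}$$
The three forms agree by summation by parts and by exchanging sums. Replacing harmonic numbers by logarithms in the first form gives $m-1$ times the cumulative residual entropy (Rao et al., 2004) of the empirical distribution of $v_1,\dots,v_{m-1}$.

**Theorem 5.1 (Exact Price).** *Fix a target $q$ and a profile $v$. Over all classes in which every subsidy vector is a rearrangement of $v$,*
$$\sup_{\mathcal F}\mathrm{PoU}(\mathcal F)=\Lambda(v).$$

*(a) Let $\varepsilon,U>0$ and $T\ge(\|v\|_1+m\Lambda(v))(1/U+L/\varepsilon)$. A deterministic strategy that knows only $v$ and $L$ about the agent has gap at most $\varepsilon$ and cost at most $C^\star(f)+\Lambda(v)$ on every such model.*

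*(b) For every $\zeta>0$ there are $\varepsilon,U>0$ and such a class of steep models on which every strategy in $\Psi^\varepsilon_U(\mathcal F)$ overpays by at least $\Lambda(v)-\zeta$, even on average over the models.*

For example, suppose a single unknown action needs subsidy $R$ and the target is uniform. An informed mediator pays at most $R/m$, while the price is $R(\mathcal H_{m-1}-1)$. For $m=3$ and $R=1$ this is the $1/2$ from the introduction.

**The Strategy.** Each observed policy rules out a half-space of subsidy vectors, by (1). We need a point of the remaining set, up to a multiple of $\mathbf 1$, that rises in every coordinate as the set shrinks.

Let $\xi$ have independent $\mathrm{Exp}(1)$ coordinates, and let $\xi^{-a}$ be $\xi$ with coordinate $a$ set to zero. For a nonempty compact convex set $K\subset\mathbb R^m$, define
$$W_a(K)=\mathbb E\max_{x\in K}\langle\xi^{-a},x\rangle .$$
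As in Clarke's pivot rule, coordinate $a$ measures the best value attainable when $a$ is ignored.

**Lemma 5.2.** *The vector $W(K)$ has three properties.*

1. *$-W(K)\in K+\mathbb R\mathbf 1$.*
2. *If $K'\subseteq K$, then $-W(K')\ge-W(K)$.*
3. *If $x\in K$, then $-W(K)\le x-\langle\mathbf 1,x\rangle\mathbf 1$.*

> **Procedure 1: Pivot$(K,c)$**
>
> 1. Raise the cumulative reward to the *query* $y=c\mathbf 1-W(K)$, in steps of size at most $U$.
> 2. Observe $g=P(y)-q$. If $\|g\|_1\le\varepsilon$, pay nothing from now on.
> 3. Otherwise set $K\leftarrow K\cap\{x:\langle g,y-x\rangle\ge\|g\|_1^2/L\}$. If $K$ is empty, report failure. If not, return to step 1.

For Thm. 5.1(a), we start from the convex hull of the rearrangements of $v$. For (b), we construct agents that reveal the rearrangement one action at a time, starting from the smallest subsidy. Each action is revealed only after the mediator has already subsidized it.

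### 5.2 Unknown Subsidy Profile

Doubling the initial set removes the need to know $v$. Write $\Lambda(y^\star)$ for $\Lambda$ of the sorted subsidy vector.

**Theorem 5.3.** *For all $\varepsilon,U,R_0>0$, a deterministic strategy that knows only $L$ about the agent reaches gap at most $\varepsilon$ on every model in finitely many rounds. Its cost is at most*
$$C^\star(f)+\max\Big\{14\Big(\Lambda(y^\star)+\frac{\|y^\star\|_1}{m}\Big),\ 7R_0\Big\}.$$

If at least two actions need no subsidy, the first form in (3) gives $\|y^\star\|_1/m\le\Lambda(y^\star)$. One strategy is then within a factor $28$ of the optimal price for all such profiles at once, up to the arbitrarily small term $7R_0$.

We can also bound the price using only a radius and the size of the class.

**Theorem 5.4.** *(a) Over classes with $\|y^\star\|_1\le R$,*
$$R(\mathcal H_{m-1}-1)\le\sup_{\mathcal F}\mathrm{PoU}(\mathcal F)\le R(\mathcal H_m-1).$$
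*(b) Over classes with $\|y^\star\|_\infty\le R$ and $|\mathcal F|\le M$,*
$$\frac R2\min\Big\{\Big\lfloor\frac{m-1}2\Big\rfloor,\lfloor\log_2M\rfloor\Big\}\le\sup_{\mathcal F}\mathrm{PoU}(\mathcal F)\le R\min\{m-2,\ln M\}.$$

## 6 Conclusion

Model uncertainty is free for a single agent whose actions are substitutes. Without substitutes, its worst-case price at one state is the explicit quantity $\Lambda(v)$.

The analysis assumes exact updates, exactly observed policies and an interior target, and we have not studied the computation of $W(K)$. Three questions remain open. First, our hard instances are badly conditioned, and the price may be smaller at a fixed accuracy or condition number. Second, over long horizons the game's own rewards are no longer a lower-order term. Third, Prop. 4.6 shows that the price in multi-agent Markov games can be positive for substitutes, but does not determine its worst case.

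## A Missing Proofs in Section 4

We call a run *successful* if its final error is at most the $\varepsilon_0$ of Lemma 4.1(b). When finitely many models or states are involved, we take the smallest $\varepsilon_0$ and $U_0$. By Markov's inequality, a strategy with gap at most $\varepsilon$ succeeds with probability at least $1-\varepsilon/\varepsilon_0$. Unsuccessful runs have non-negative cost. In the lower bounds we first let $\varepsilon,U\to0$, and then $\gamma\to0$.

**Proof of Lemma 4.1.** By convexity and (1),
$$0\le F(y_{t+1})-F(y_t)-\langle\pi_t,u_t\rangle\le\tfrac L2\|u_t\|_\infty^2\le\tfrac{LU}2\|u_t\|_1 .$$
Summing gives $F(y)-\frac{LU}2\|y\|_1\le\text{cost}\le F(y)$. Since $y\le y^\star+c\mathbf 1$, this proves (a).

If $p=P(y)$ is interior, then $\theta_1+\alpha y=\nabla\phi(p)$ up to a multiple of $\mathbf 1$. A differentiable convex function has a continuous gradient. So for small $\varepsilon_0$, the coordinates of $y-y^\star$ differ from one another by at most $\gamma/2$. Then $F(y)\ge F(y^\star)+c-\gamma/2$. Also $\|y\|_1\le\|y^\star\|_1+mc$. Taking $U_0=\gamma/(L\max\{m,\|y^\star\|_1\})$ proves (b). ∎

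**Proof of Proposition 4.2.** For $T$ large, paying $y^\star/T$ in each round respects the cap and reaches $q$ at cost at most $F(y^\star)$. Lemma 4.1(b) gives the matching lower bound. Convexity gives $0=F(0)\ge F(y^\star)-\langle q,y^\star\rangle$.

For NPG, $F(y)=\frac1\alpha\ln\sum_a\pi_1(a)e^{\alpha y(a)}$. Substitute $\alpha y^\star(a)=\ln\frac{q(a)}{\pi_1(a)}+\max_b\ln\frac{\pi_1(b)}{q(b)}$. ∎

**Proof of Example 4.3.** Let $\theta'$ be obtained from $\theta$ by raising coordinate $b$, and let $p',p$ be the corresponding maximizers. Suppose $p'(a)>p(a)$ for some $a\ne b$. Choose $a'$ with $p'(a')<p(a')$, and let $d=\delta(e_a-e_{a'})$ for small $\delta>0$. Then
$$\langle\theta,d\rangle<\phi(p+d)-\phi(p)\le\phi(p')-\phi(p'-d)<\langle\theta',d\rangle .$$
The outer inequalities use uniqueness of the maximizers. The middle one uses convexity of $\phi_a$ and $\phi_{a'}$. This contradicts $\langle\theta'-\theta,d\rangle\le0$. ∎

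**Proof of Theorem 4.4.** We claim that for any $z\in y^\star+\mathbb R\mathbf 1$, the rule preserves the inequality $y\le z$. Raise all coordinates of $y$ other than $a$ to those of $z$. By substitutes and (1),
$$P_a(y)\ge q(a)-\tfrac L2\big(z(a)-y(a)\big).$$
If the rule pays $a$, then $z(a)-y(a)>\varepsilon/(mL)\ge\eta$, which proves the claim.

Take $z=y^\star$. Lemma 4.1(a) bounds the cost. Each paying round adds at least $\eta$ to $\|y\|_1$, so payments stop within $\|y^\star\|_1/\eta$ rounds. At that point $\|\pi-q\|_1=2\sum_a[q(a)-\pi(a)]^+\le\varepsilon$. ∎

**Proof of Theorem 4.5.** Let $Y_h(s,\cdot)$ and $Z_h(s)$ be the sums over rounds of the $Q$-values and values at $(h,s)$. The total cost is $Z_1(s_1)$, and
$$Y_h=\sum_tu_{t,h}+\mathbb P_hZ_{h+1}.$$
Each $(h,s)$ is a one-state problem with cap $HU$, cumulative reward $Y_h(s,\cdot)$ and cost $Z_h(s)$.

*Lower bound.* Since $Y_h\ge\mathbb P_hZ_{h+1}$, on a successful run Lemma 4.1(b) gives
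$$Z_h(s)\ge F_{h,s}(y^\star_{h,s})+(1-\gamma)\max_a\{\mathbb P_hZ_{h+1}(s,a)-y^\star_{h,s}(a)\}-\gamma .$$
Backward induction and $\gamma\to0$ give $C^\star(f)\ge C_1(s_1)$.

*Upper bound.* Pay the layers one at a time, in the order $H,\dots,1$. Payments at one layer do not affect later layers. Let $c_{h,s}$ be the maximum in (2), and put $z_{h,s}=y^\star_{h,s}+c_{h,s}\mathbf 1$.

Suppose $Z_{h+1}\le C_{h+1}$. When the turn of layer $h$ comes, $Y_h(s,\cdot)=\mathbb P_hZ_{h+1}(s,\cdot)\le z_{h,s}$. An informed mediator raises this vector to $z_{h,s}$. Under substitutes, an uninformed mediator runs the ascending rule until it stops, and stays below $z_{h,s}$ by the preceding proof. In both cases Lemma 4.1(a) gives $Z_h(s)\le F_{h,s}(z_{h,s})=C_h(s)$, which completes the induction. ∎

**Proof of Proposition 4.6.** At $s_1$, agent 1 chooses *in* or *out*. These lead to states $s$ and $s'$ respectively. Agent 1 runs NPG with $\alpha=1$ from the uniform policy. The target equals the initial policy everywhere except for agent 2 at $s$.

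Under model $f_i$, $i\in\{1,2\}$, agent 2 plays its first action at $s$ with probability $\sigma_i(y(1)-y(2))$. Let $\sigma$ be the logistic function, and define $z_0$ by $\int_0^{z_0}\sigma=1$. Put
$$\sigma_i(z)=\sigma(z)\ \text{ for }z\le z_0,\qquad \sigma_i(z)=\sigma\big(z_0+k_i(z-z_0)\big)\ \text{ for }z>z_0 .$$
The target probability is $\sigma(z_0+1)$. Choose the slopes $k_i>0$ so that $A_i:=F_i(y^\star)=\int_0^{z_0+1/k_i}\sigma_i$ satisfies $A_1=2$ and $A_2=10$. These choice maps come from the steep separable regularizers $\phi_i(p)=\int_{1/2}^{p(1)}\sigma_i^{-1}$.

*Informed cost.* The mediator can lower the probability of *in* to $p\le1/2$, steer agent 2, and then restore agent 1. By Lemma 4.1(a),
$$C^\star(f_i)\le J(A_i),\qquad J(A):=\min_{0<p\le1/2}\Big\{pA+\ln\frac{1-p}p\Big\}.$$
We have $J(2)\le1$. The minimizer for $A=9$ solves $p(1-p)=1/9$ and is below $0.13$. Hence $J(10)\le J(9)+0.13$.

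*Uninformed cost.* Fix a random seed for which the runs under both models succeed. Let $\tau$ be the first time at which $y(1)-y(2)>z_0$ for agent 2 at $s$. The runs agree before $\tau$. Let $p'$ be the smallest probability of *in* before $\tau$, and let $p_i\le p'$ be the smallest over the whole run under $f_i$. Lemma 4.1(b) gives three bounds.

- Agent 1 costs at least $(1-\gamma)\ln\frac{1-p_i}{p_i}-\gamma$.
- The values of agent 2 at $s$ sum to at least $A_i-\gamma$.
- Before $\tau$, these values sum to at least $1-\gamma$. Here we apply the lemma with target $\sigma(z_0)$, which is valid for small $U$.

Each value at $s$ is weighted by the current probability of *in*. So the cost under $f_i$ is at least $(1-\gamma)B_i-\gamma$, where
$$B_i=p'+(A_i-1)p_i+\ln\frac{1-p_i}{p_i}.$$
Since $\ln\frac{1-p}p\ge2-4p$ for $p\le1/2$, we get $B_1\ge2-2p'$. Also $B_2\ge p'+J(9)$. Therefore
$$\tfrac13\big(B_1-C^\star(f_1)\big)+\tfrac23\big(B_2-C^\star(f_2)\big)\ge\tfrac13(1-2p')+\tfrac23(p'-0.13)>\tfrac15 .$$
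Averaging over seeds and taking the limits proves the claim. ∎

## B Missing Proofs for the Upper Bounds in Section 5

We use the representation of Rényi (1953). Let $z_{(1)}\ge\dots\ge z_{(n)}$ be sorted independent $\mathrm{Exp}(1)$ variables, and put $z_{(n+1)}=0$. Then $z_{(i)}-z_{(i+1)}=E_i/i$ for independent $\mathrm{Exp}(1)$ variables $E_i$. In particular $\mathbb Ez_{(i)}=\mathcal H_n-\mathcal H_{i-1}$.

**Proof of Lemma 5.2.** The support function $h_K(z)=\max_{x\in K}\langle z,x\rangle$ is Lipschitz, and its gradient exists and lies in $K$ almost everywhere. Hence $\mathbb E\nabla h_K(\xi)\in K$. For a Lipschitz function $\varphi$ of one variable,
$$\int_0^\infty\varphi'(t)e^{-t}\,dt=\int_0^\infty\varphi(t)e^{-t}\,dt-\varphi(0).$$
Applying this in each coordinate gives $\mathbb E\nabla h_K(\xi)=\mathbb E[h_K(\xi)]\,\mathbf 1-W(K)$, which is property 1. Property 2 follows from $h_{K'}\le h_K$. Property 3 follows from $W_a(K)\ge\mathbb E\langle\xi^{-a},x\rangle=\langle\mathbf 1,x\rangle-x(a)$. ∎

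**Lemma B.1.** *Suppose the first query of Pivot$(K,c)$ is at least the current cumulative reward. Then the queries are nondecreasing, consecutive queries differ by at least $\varepsilon/L$ in $\ell_\infty$, and the procedure terminates. If $K$ contains some $x^\star\in y^\star+\mathbb R\mathbf 1$, the procedure does not fail, and every query satisfies*
$$y\le x^\star+\big(c-\langle\mathbf 1,x^\star\rangle\big)\mathbf 1. \tag{4}$$

*Proof.* Monotonicity is property 2. Let $y,y'$ be consecutive queries. By property 1 and $\langle g,\mathbf 1\rangle=0$, the point $y'$ satisfies the new cut. So
$$\|g\|_1^2/L\le\langle g,y-y'\rangle\le\|g\|_1\|y-y'\|_\infty,$$
and $\|y-y'\|_\infty>\varepsilon/L$. The queries are bounded by property 3 and compactness of $K$, so there are finitely many.

By (1), $x^\star$ survives every cut. Property 3 then gives (4). ∎

**Proof of Theorem 5.1(a).** Let $K$ be the convex hull of the rearrangements of $v$. By the rearrangement inequality and (3),
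$$W_a(K)=\sum_{i=1}^{m-1}v_i(\mathcal H_{m-1}-\mathcal H_{i-1})=\Lambda(v)+\|v\|_1\quad\text{for every }a.$$
Take this number as $c$, so that the first query is $0$. With $x^\star=y^\star$, (4) reads $y\le y^\star+\Lambda(v)\mathbf 1$. Lemma 4.1(a) bounds the cost.

A move $d$ between queries takes $\lceil\|d\|_\infty/U\rceil\le\|d\|_1(1/U+L/\varepsilon)$ rounds. The moves are non-negative, so their $\ell_1$ norms sum to at most $\|v\|_1+m\Lambda(v)$. ∎

**Proof of Theorem 5.3.** For $x\in\mathbb R^m$ put $d_k=x_{(k)}-x_{(k+1)}$ and
$$\Gamma(x)=\sum_{k=1}^{m-1}d_k\,k(\mathcal H_m-\mathcal H_k)=\sum_{i=1}^m x_{(i)}(\mathcal H_m-\mathcal H_{i-1}-1).$$
The weights in the last sum decrease, so $\Gamma$ is a maximum of linear functions and is convex. It is invariant under adding multiples of $\mathbf 1$, and $\Gamma(y^\star)=\Lambda(y^\star)+\|y^\star\|_1/m$.

Let $K_R=\{x:\langle\mathbf 1,x\rangle=0,\ \Gamma(x)\le R\}$. We need two bounds on this set. First, for $x\in K_R$,
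$$x_{(1)}=\sum_kd_k(1-k/m)\le\Gamma(x)\le R, \tag{5}$$
because $k(\mathcal H_m-\mathcal H_k)\ge1-k/m$. In particular $K_R$ is compact.

Second, $W(K_R)\le3R\,\mathbf 1$. To see this, apply Rényi's representation to $\xi^{-a}$ with $n=m-1$. The rearrangement inequality gives
$$\langle\xi^{-a},x\rangle\le\sum_{k=1}^{m-1}d_k\sum_{i=1}^{m-1}E_i\Big(\min\Big\{1,\frac ki\Big\}-\frac km\Big).$$
For fixed $k$, the weights on the $E_i$ are non-negative, nonincreasing in $i$, and sum to $k(\mathcal H_m-\mathcal H_k)$. By summation by parts, the right side is at most $\Gamma(x)\max_j\bar E_j$, where $\bar E_j=(E_1+\dots+E_j)/j$. These averages form a reversed martingale. Doob's $L^2$ inequality gives $\mathbb E\max_j\bar E_j\le2(\mathbb EE_1^2)^{1/2}<3$.

Now run Pivot$(K_R,7R)$ for $R=R_0,2R_0,4R_0,\dots$, doubling after each failure. The first query of phase $R$ is at least $4R\,\mathbf 1$. By property 3 and (5), all its queries are at most $8R\,\mathbf 1$. Each phase therefore starts above the previous one, and Lemma B.1 applies.

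Let $R$ be the first radius with $R\ge\Gamma(y^\star)$. Then $K_R$ contains $x^\star=y^\star-\frac{\|y^\star\|_1}m\mathbf 1$, so this phase cannot fail. By (4), all queries up to and including this phase are at most $y^\star+7R\,\mathbf 1$. Since $R\le\max\{R_0,2\Gamma(y^\star)\}$, Lemma 4.1(a) finishes the proof. ∎

**Proof of the Upper Bounds in Theorem 5.4.** For (a), take $K=R\Delta$, $c=R\mathcal H_{m-1}$ and $x^\star=y^\star+\frac{R-\|y^\star\|_1}m\mathbf 1$. The first query is $0$, and (4) gives $y\le y^\star+R(\mathcal H_m-1)\mathbf 1$.

For (b), take $K=[0,R]^m$, $c=(m-1)R$ and $x^\star=y^\star+t\mathbf 1$ with $t=R-\|y^\star\|_\infty$. The first query is again $0$. Since $\langle\mathbf 1,x^\star\rangle\ge R+t$, (4) gives $y\le y^\star+(m-2)R\,\mathbf 1$.

For the logarithmic bound, maintain a set $S\subseteq\mathcal F$, initially all of $\mathcal F$, and query
$$y(S)=\frac1{|S|}\sum_{f\in S}y^\star_f+R\big(\mathcal H_{|\mathcal F|}-\mathcal H_{|S|}\big)\mathbf 1.$$
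Deleting one of $k$ models lowers each coordinate of the mean by at most $R/k$. So $y(S)$ is nondecreasing as $S$ shrinks.

If $g=P(y(S))-q\ne0$, delete every $f$ with $\langle g,y(S)-y_f^\star\rangle\le0$. These inner products average to zero, so some model is deleted. The true model survives by (1). The procedure therefore reaches $q$, and every query is at most $y(\{f^*\})\le y^\star+R\ln M\cdot\mathbf 1$. ∎

## C Missing Proofs for the Lower Bounds in Section 5

Consider a finite rooted tree whose leaves all have depth $D\ge1$. Each leaf $f$ has a label $x_f\ge0$ with $x_f(m)=0$. For a node $w$, let $K_w$ be the convex hull of the labels below it. Assume $0\notin K_{\rm root}$.

In this appendix, $\operatorname{dist}$ is Euclidean distance after projection onto $V=\mathbf 1^\perp$. Note that $\operatorname{dist}(0,K_{\rm root})>0$, since coordinate $m$ vanishes on $K_{\rm root}$.

### C.1 Agents that Hide Their Subsidy Vector

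**Lemma C.1.** *Let $0<3\delta<\operatorname{dist}(0,K_{\rm root})$. There are steep models, one for each leaf $f$, with subsidy vector $x_f$ and a common initial policy, that have the following property. For every node $w$, the choice maps of all leaves below $w$ agree at every $y$ with $\operatorname{dist}(y,K_w)>3\delta$.*

*Proof.* We work in $V$ and identify points with their projections.

*Construction.* Let
$$\ell(x)=\ln\sum_aq(a)e^{x(a)}-\langle q,x\rangle.$$
This function is non-negative, strictly convex on $V$ and $\sqrt2$-Lipschitz. It satisfies $\ell(0)=0$, and its gradients lie in $\Delta-q$.

Fix $B_0>\max\{\delta,\max_{K_{\rm root}}\ell\}$, let $B=\operatorname{diam}K_{\rm root}$, and put
$$\lambda=\min\Big\{\frac{\min_aq(a)}3,\ \frac{\delta}{6(\delta+B)}\Big\}.$$
For an internal node $w$ of depth $j$, and for a leaf $f$, define
$$\ell_w(x)=\lambda^{j+1}\Big(\operatorname{dist}(x,K_w)+\frac\delta{B_0}\big(\ell(x)-B_0\big)\Big),\qquad \ell_f(x)=\lambda^{D+1}\ell(x-x_f).$$
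Let $G_f$ be the maximum of $\ell-B_0$ and of the functions $\ell_w$ along the path from the root to $f$, including $\ell_f$. The model for $f$ has $\alpha=1$, $\theta_1=0$ and
$$\phi_f(p)=G_f^*(p-q)+\frac\delta4\|p-q\|_2^2 .$$

*These are steep models.* Subgradients of every $\ell_w$ have norm at most $3\lambda\le\min_aq(a)$, so they lie in $\Delta-q$. The same then holds for $G_f$, and hence $\operatorname{dom}G_f^*\subseteq\Delta-q$. Conversely, $G_f\ge\ell-B_0$ gives $G_f^*(p-q)\le\mathrm{KL}(p\|q)+B_0<\infty$ on $\Delta$.

A closed convex function that is finite on a polytope is continuous there. The function $G_f$ is finite and strictly convex, so its conjugate is essentially smooth (Rockafellar, 1970, Thms. 10.2 and 26.3). Thus $\phi_f$ is continuous, differentiable in the relative interior and steep. The quadratic term makes it strongly convex.

*The subsidy vector.* The optimality condition for the choice map is
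$$P_f(x)=q+g\iff g\in\partial G_f\big(x-\tfrac\delta2g\big). \tag{6}$$
We have $G_f\ge\ell_f\ge0$. At $x_f$ every other piece is negative, so $G_f(x_f)=0$. Hence $P_f(x_f)=q$. The label $x_f$ has smallest coordinate $0$, so it is the subsidy vector.

*Agreement.* Let $w$ be an internal node of depth $j$, and suppose $d=\operatorname{dist}(x,K_w)>2\delta$. Then
$$\ell_w(x)\ge\lambda^{j+1}(d-\delta)\ge\lambda^{j+1}d/2.$$
For any proper descendant $w'$ we have $\operatorname{dist}(x,K_{w'})\le d+B$. Also $\ell(x)-B_0\le\sqrt2\,d$. Whether $w'$ is internal or a leaf, it follows that
$$\ell_{w'}(x)\le3\lambda^{j+2}(d+B)\le\lambda^{j+1}d/2 .$$
So the functions $G_f$ for leaves below $w$ coincide on the open set $\{\operatorname{dist}(\cdot,K_w)>2\delta\}$.

In (6) we have $\|\frac\delta2g\|_2<\delta$. The choice maps therefore coincide wherever the distance exceeds $3\delta$. Applying this to the root at $y=0$ gives the common initial policy. ∎

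### C.2 The Overpayment Forced by a Tree

**Lemma C.2.** *Suppose that nodes of equal depth have equally many children. Suppose that each non-root node $w'$ has an action $b_{w'}$ and a number $\beta_{w'}$ with $x(b_{w'})=\beta_{w'}$ on $K_{w'}$. Finally, suppose that for every node $w$ of depth $i<D$ and every $x\in K_w$, the average of $x(b_{w'})-\beta_{w'}$ over the children $w'$ of $w$ equals $\rho_i$.*

*Then, for the models of Lemma C.1 and a uniformly random leaf, every strategy in $\Psi^\varepsilon_U$ has expected overpayment at least*
$$\sum_{i=0}^{D-1}\rho_i-10D\delta-o(1).$$
*The last term tends to zero as $\varepsilon,U\to0$, uniformly over strategies and horizons.*

*Proof.* Let $w_0,\dots,w_D=f$ be the path to the random leaf. Let $\tau_i$ be the first $t\le T+1$ with $\operatorname{dist}(y_t,K_{w_i})\le3\delta$, or $\infty$ if there is none. Then $\tau_0\le\dots\le\tau_D$. If $\tau_i<\infty$, some $x\in K_{w_i}$ satisfies
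$$|y_{\tau_i}(a)-y_{\tau_i}(m)-x(a)|\le3\sqrt2\,\delta\le5\delta\quad\text{for all }a. \tag{7}$$

For $i<D$, write $b=b_{w_{i+1}}$ and $\beta=\beta_{w_{i+1}}$. Define
$$X_i=y_{\tau_i}(b)-y_{\tau_i}(m)-\beta\quad\text{if }\tau_i<\infty,\qquad X_i=\rho_i\quad\text{otherwise}.$$
By (7), $|X_i|\le B_1$ for a constant $B_1$ that depends only on the tree and $\delta$.

Condition on $w_i$ and on the mediator's random seed. By Lemma C.1 and induction on $t$, the policies observed before $\tau_i$ are the same for all leaves below $w_i$. So are $\tau_i$ and $y_{\tau_i}$. The child $w_{i+1}$ is still uniform, and (7) gives $\mathbb EX_i\ge\rho_i-5\delta$.

Take $\gamma\le\delta/\sqrt m$ in Lemma 4.1(b). On a successful run all the $\tau_i$ are then finite. Cumulative rewards never decrease, so (7) at time $\tau_{i+1}$ gives
$$y_{\tau_{i+1}}(m)\ \ge\ y_{\tau_{i+1}}(b)-\beta-5\delta\ \ge\ y_{\tau_i}(b)-\beta-5\delta\ =\ y_{\tau_i}(m)+X_i-5\delta .$$
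Since $y^\star(m)=0$, the number $c$ of Lemma 4.1 satisfies $c\ge y_{T+1}(m)\ge\sum_iX_i-5D\delta$.

Failure has probability at most $\varepsilon/\varepsilon_0$. Therefore, for $U\le U_0$,
$$\mathbb E[\text{cost}-C^\star(f)]\ge(1-\gamma)\Big(\sum_i\rho_i-10D\delta-DB_1\frac\varepsilon{\varepsilon_0}\Big)-\gamma-\frac\varepsilon{\varepsilon_0}\max_fC^\star(f).$$
Let $\varepsilon\to0$ and then $\gamma\to0$. ∎

**Proof of Theorem 5.1(b).** If $m=2$ or $v=0$, then $\Lambda(v)=0$, and a single NPG model with subsidy vector $v$ suffices.

Otherwise give action $m$ the value $0$. Build a tree that assigns $v_{m-1},v_{m-2},\dots,v_2$, in this order, to distinct actions among the first $m-1$. At each leaf, the remaining action receives $v_1$. The depth is $D=m-2$. Every point of $K_{\rm root}$ has coordinate sum $\|v\|_1>0$, so $0\notin K_{\rm root}$.

A node $w$ with $j$ unassigned actions has one child for each of them. For that child, let $b$ be the chosen action and $\beta=v_j$. On $K_w$, the $j$ unassigned coordinates sum to $v_1+\dots+v_j$. So Lemma C.2 applies with
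$$\rho_{m-1-j}=\frac{v_1+\dots+v_j}j-v_j,\qquad j=m-1,\dots,2.$$
By (3) these numbers sum to $\Lambda(v)$, since the term for $j=1$ vanishes. Choose $\delta$ small enough that $10D\delta<\zeta/2$, and then choose $\varepsilon$ and $U$ small. ∎

**Proof of the Lower Bounds in Theorem 5.4.** Part (a) is Thm. 5.1(b) with $v=(R,0,\dots,0)$.

For (b), let $D=\min\{\lfloor(m-1)/2\rfloor,\lfloor\log_2M\rfloor\}$. The price is always non-negative, so we may assume $D\ge1$. Use a binary tree whose $i$-th branching decides which of the actions $2i-1$ and $2i$ receives $0$, while the other receives $R$. All remaining actions, including $m$, receive $0$. There are $2^D\le M$ leaves, and $0\notin K_{\rm root}$.

For each child, let $b$ be the action just given $0$, and let $\beta=0$. Each pair of coordinates sums to $R$ on $K_{\rm root}$, so every $\rho_i$ equals $R/2$. Lemma C.2 with $\delta\to0$ gives the bound $DR/2$. ∎
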